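# The price of the method of sieves in the estimation of Hilbert space valued parameters

Claude

*Autonomous unpublished manuscript*

A signal known to lie in a compact convex set $\Theta$ is observed in Gaussian white noise of variance $1/n$, and a continuous affine function of it, with values in a Hilbert space, is to be estimated. We determine, up to logarithmic factors, how much can be lost by maximizing the likelihood over the best subset of $\Theta$.

If the likelihood is unbounded on $\Theta$, finite sieves come arbitrarily close to the minimax risk for every $n$. For every $\Theta$, some finite sieve does as well, up to a factor $C\log^2 n$, as the best estimator based on $n^{2/3}$ observations. The exponent $2/3$ cannot be improved: there is a parameter, estimable at the rate $n^{-1/2}$, for which no sieve contained in $\Theta$ beats $n^{-1/3}$ by more than a logarithmic factor. For convex sieves and a bounded likelihood the sharp exponent is $1/2$ in place of $2/3$. The lower bound of order $n^{-1/3}$ is also proved for a convex class of bounded Poisson intensities under $L^2$ loss.

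*Key words:* Hilbert space, sieve estimation, minimax risk, Poisson process.

*AMS subject classification:* Primary 62G05; Secondary 62C20, 62M99.

## I. Introduction

Grenander's (1981) method of sieves estimates an infinite dimensional parameter by maximizing the likelihood over a subset of the parameter space that depends on the sample size. Geman & Hwang (1982) gave general conditions for consistency. Kallianpur & Selukar (1989) sought general conditions that also give a rate in the norm of the Hilbert space containing the parameter. They used finite dimensional, compact, convex sieves. Their work raises the question whether a well chosen sieve always gives the best rate.

The later general theory mostly concerns the distance belonging to the likelihood, which is the Hellinger distance or, in white noise, the norm of the signal. In that distance finite nets give optimal rates under entropy conditions; see Le Cam (1973), Birgé (1983), Wong & Shen (1995), Birgé & Massart (1998) and Neykov (2023). The maximizer over the whole parameter set can be suboptimal (Birgé & Massart (1993), Chatterjee (2014)), and a sieve is the usual remedy.

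The norm of the parameter is often a different one, as in inverse problems or in $L^2$ estimation of an intensity. Shen (1997) gives conditions under which smooth functionals of a sieve estimator are efficient. Klemelä & Mammen (2010) obtain optimal rates in certain inverse problems with a criterion other than the likelihood. We know of no earlier result on what the best sieve can achieve in a general Hilbert norm.

We answer this question for compact convex sets in Gaussian white noise. Let $R(n)$ be the minimax root mean squared error.

i) If the likelihood is unbounded on $\Theta$, the infimum of the maximal risk over finite sieves equals $R(n)$.

ii) For every $\Theta$, some finite sieve has maximal risk at most $C(\log n)^2R(n^{2/3})$, and $2/3$ cannot be increased.

iii) If the likelihood is bounded, some convex sieve has maximal risk at most $CR(n^{1/2})$, and $1/2$ cannot be increased. The upper bound here is elementary.

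Throughout, a sieve is a nonrandom **subset of $\Theta$**, as in the paper of Kallianpur & Selukar. This restriction is essential to the lower bounds. Our sieves are built separately for each $n$ and are not meant for computation. We leave open the exact logarithmic factors, and we do not treat convex sieves when the likelihood is unbounded.

Section II contains the general upper bounds, including a large deviation inequality. Section III gives the lower bounds in white noise and Section IV the Poisson example. The ideas are as follows.

For (i), each candidate point is replaced by a tiny cluster. The noise fitted within the cluster adds an almost deterministic amount to the likelihood, so any penalty can be imitated.

For the upper bound in (ii), we build a small set that is closed under local corrections. Every point with a large error then has a neighbour of larger likelihood.

For the lower bound in (ii), we use a cone with exponentially many sharp edges. Accuracy forces the sieve to approach the far end of each edge, and a differential inequality forces it to follow that edge towards the vertex. A sieve that follows all the edges overfits when the vertex is the true parameter.

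## II. General bounds for sieve estimators

Let $H_0$ and $H$ be real separable Hilbert spaces, with inner products $(\cdot,\cdot)$, $\langle\cdot,\cdot\rangle$ and norms $|\cdot|$, $\|\cdot\|$. Let $\Theta\subset H_0$ be compact and convex, and let $T:\Theta\to H$ be continuous, affine and not constant. For real $n>0$ we observe
$$Y(h)=(\theta,h)+n^{-1/2}W(h),\qquad h\in H_0,$$
where $W$ is centered Gaussian with $EW(h)W(h')=(h,h')$. The parameter to be estimated is $T\theta$. A linear inverse problem with a bounded injective operator $A$ and a compact convex set $\Theta_0$ corresponds to $\Theta=A\Theta_0$ and $T=A^{-1}$.

The loglikelihood is $l_n(s)=n\{Y(s)-|s|^2/2\}$, so that
$$l_n(s)-l_n(s')=\sqrt n\,W(s-s')-\frac n2\big(|s-\theta|^2-|s'-\theta|^2\big).\tag{2.1}$$

**Definition 1 (sieve)** A sieve is a nonempty compact set $S\subset\Theta$ on which $l_n$ has a continuous version. A sieve estimator $\hat\theta$ is a measurable maximizer of $l_n$ over $S$.

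**Definition 2 (risks)** The maximal risk of an estimator $\psi$ is $\sup_\theta(E_\theta\|\psi-T\theta\|^2)^{1/2}$. Its infimum over all estimators is $R(n)$. Its infimum over the estimators $T\hat\theta$ is $R_s(n)$ when all sieves are allowed, and $R_c(n)$ when only convex sieves are allowed.

Put $w=\sup_G E\max_{t\in G}W(t)$, the supremum being over finite $G\subset\Theta$. By the integrability of Gaussian suprema, $w=\infty$ exactly when the likelihood is a.s. unbounded on a countable dense subset of $\Theta$. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the sieve.

**Theorem 2.1** *Suppose $w=\infty$. For every $n$, every estimator $\psi$ and every $\eta>0$, there is a finite sieve such that*
$$E_\theta\|T\hat\theta-T\theta\|^2\le E_\theta\|\psi-T\theta\|^2+\eta\qquad\text{for all }\theta\in\Theta .$$
*In particular $R_s(n)=R(n)$.*

**Theorem 2.2** *Let $m>0$ and $k\ge1$. Suppose $\Theta$ contains a $\sqrt{k/m}$-net of itself with at most $e^k$ points. Let $J$ be the least integer with $2^J\ge3\sqrt k$. Then there is a sieve with at most $e^{1000k}$ points such that, for all $n$ and all $\theta\in\Theta$,*
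$$P_\theta\{\|T\hat\theta-T\theta\|>72J^2R(m)\}\le\exp\Big(2000k-\frac{n}{800m}\Big).$$

**Corollary 2.1**

*i) For $n\ge2$, $R_s(n)\le C(\log n)^2R(n^{2/3})$, where $C$ depends only on $\Theta$.*

*ii) If $w<\infty$, then $R_c(n)\le28\sqrt{2+2w}\,R(n^{1/2})$.*

**Remark 2.1:** Suppose $\Theta$ has entropy of order $\delta^{-p}$ at scale $\delta$. The classical argument estimates $\theta$ in $H_0$ and then applies a modulus of continuity. It gives a risk of order $R(m)$ with $m=n^{2/(2+p)}$. At the cost of the factor $J^2$, Theorem 2.2 allows $m$ of order $n^{(2+p)/(2+2p)}$, which is a larger power for every $p>0$.

**Proofs:** We use three standard facts; for the first two see Ledoux & Talagrand (1991) and Boucheron, Lugosi & Massart (2013).

- For finite $G$, the variance of $\max_GW$ is at most $\max_{t\in G}|t|^2$.
- *Sudakov's inequality:* a $\delta$-separated subset of $\Theta$ with $N$ points satisfies $\log N\le Cw^2/\delta^2$.
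- *Fano's inequality:* if $N$ laws have Kullback–Leibler divergence at most $K$ from a common law, and each can be identified with error probability at most $1/4$, then $\frac34\log N\le K+\log2$.

**Proof of Theorem 2.1:** Projecting $\psi$ on the compact convex set $T\Theta$ does not increase its risk, so assume that $\psi$ takes values there. Write $r_0(\theta)$ for its mean squared error.

The risk functions of all $T\Theta$-valued estimators are uniformly equicontinuous. Indeed, the loss is bounded and uniformly continuous, and the total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $\sqrt n|\theta-\theta'|$. It therefore suffices to prove the inequality on an arbitrary finite set $F\subset\Theta$.

*Step 1.* This is a form of Wald's complete class argument. Let $y$ be the projection of $Y$ on the span of $F$. For a prior $\pi$ on $F$, let $m_\pi(y)\in\Theta$ be the posterior mean and $r_\pi$ the risk function of the Bayes estimator $Tm_\pi(y)$. By dominated convergence $r_\pi$ is continuous in $\pi$.

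Choose $\pi$ to maximize $B(\pi)=\sum_F\pi(\theta)\{r_\pi(\theta)-r_0(\theta)\}$, and note that $B\le0$. For $\theta\in F$ put $\pi_t=(1-t)\pi+t\delta_\theta$. The Bayes property gives
$$B(\pi)\ge B(\pi_t)\ge(1-t)B(\pi)+t\{r_{\pi_t}(\theta)-r_0(\theta)\}.$$
Dividing by $t$ and letting $t\downarrow0$, we find $r_\pi\le r_0$ on $F$.

*Step 2.* We use the observation of Gribonval (2011) that a posterior mean maximizes a penalized likelihood. We have $m_\pi=\nabla\Phi$, where
$$\Phi(y)=n^{-1}\log\sum_F\pi(\theta)\exp\big(n\{(y,\theta)-|\theta|^2/2\}\big).$$
The function $\Phi$ is convex, and its Hessian is bounded by $L=n(\operatorname{diam}\Theta)^2$. Take a dense sequence $(y_i)$ in the span of $F$, and put $s_i=m_\pi(y_i)$ and $c_i=\Phi(y_i)-(y_i,s_i)$. Then $\Phi(y)=\sup_i\{(y,s_i)+c_i\}$. Evaluating $\Phi$ at $y+(s_i-m_\pi(y))/L$ shows that
$$|s_i-m_\pi(y)|^2\le2L\{\Phi(y)-(y,s_i)-c_i\}.\tag{2.2}$$
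Given $\delta>0$, choose $N$ so that $\max_{i\le N}\{(y,s_i)+c_i\}\ge\Phi(y)-\delta$ with probability at least $1-\delta$ under each $\theta\in F$.

*Step 3.* Choose $b$ so that $b_i=c_i+|s_i|^2/2+b\ge0$ for $i\le N$. Take a finite $G\subset\Theta$ for which $g=E\max_GW$ is large, and put
$$\gamma_i=\frac{\sqrt n\,b_i}{g},\qquad S_i=(1-\gamma_i)s_i+\gamma_iG,\qquad S=\bigcup_{i\le N}S_i .$$
Since $w=\infty$, we may let $g\to\infty$. Then $\gamma_i\to0$, so eventually $S\subset\Theta$. The variance bound gives $g^{-1}\max_GW\to1$ in probability. By (2.1),
$$n^{-1}\max_{S_i}l_n\ \longrightarrow\ n^{-1}l_n(s_i)+b_i=(y,s_i)+c_i+b$$
in probability, under each $\theta\in F$.

For large $g$, therefore, with probability at least $1-2\delta$ the sieve estimator lies within $\delta$ of some $s_i$ with $(y,s_i)+c_i\ge\Phi(y)-2\delta$. By (2.2) it is then within $\delta+2\sqrt{L\delta}$ of $m_\pi(y)$. As $T$ is bounded and uniformly continuous, its risk on $F$ is at most $r_\pi+\eta$ when $\delta$ is small. ∎

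Theorem 2.2 needs three lemmas. Write $\varepsilon=m^{-1/2}$, $D=\varepsilon\sqrt k$, $R=R(m)$ and $Q=36J^2R$. Let $\Theta(p,r)=\{x\in\Theta:|x-p|\le r\}$.

**Lemma 2.1** *For $p\in\Theta$ and $r\ge\varepsilon$, the set $T\Theta(p,r)$ contains a $4R$-net of itself with at most $\exp(2r^2/\varepsilon^2)$ points. Moreover*
$$\|Tx-Tp\|\le28R\max(1,|x-p|/\varepsilon),\qquad x,p\in\Theta.\tag{2.3}$$

**Proof** Suppose $N$ points of $\Theta(p,r)$ have images more than $4R$ apart. By Chebyshev's inequality, a nearly minimax estimator at sample size $m$ identifies each of them with error probability at most $1/4$. Fano's inequality gives $\frac34\log N\le r^2/(2\varepsilon^2)+\log2$, so $\log N\le2r^2/\varepsilon^2$. A maximal such set gives the net.

For $r=\varepsilon$ we get $N<8$, so $T\Theta(p,\varepsilon)$ contains no segment longer than $28R$. Since $T$ is affine and $\Theta$ is convex, (2.3) follows. ∎

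Inequality (2.3) is a version of the modulus bound of Donoho & Liu (1991). The next lemma shows that a large error can be detected by a short list of linear tests.

**Lemma 2.2** *For each $p\in\Theta$ there is a finite set $Z(p)\subset H_0$ such that:*

*i) $\varepsilon\le|\zeta|\le3D$ for $\zeta\in Z(p)$, and $\sum_{\zeta\in Z(p)}\exp(-10|\zeta|^2/\varepsilon^2)\le1/4$.*

*ii) If $x\in\Theta(p,3D)$ and $\|Tx-Tp\|>Q$, then $(\zeta,x-p)\ge|\zeta|^2$ for some $\zeta\in Z(p)$.*

**Proof** The sets $\Omega_j=T\Theta(p,2^j\varepsilon)$ are compact, convex and increasing. Let $0\le j<J$, let $q$ belong to the net of $\Omega_{j+1}$ given by Lemma 2.1, and let $q'$ be its projection on $\Omega_j$. The convex set
$$A_{j,q}=\{x\in\Theta:\langle Tx-q',q-q'\rangle>0\}$$
does not meet $\Theta(p,2^j\varepsilon)$. If it is nonempty, let $\zeta$ have length $2^j\varepsilon$ and point from $p$ to the nearest point of its closure. Then $(\zeta,x-p)\ge|\zeta|^2$ on $A_{j,q}$.

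Let $Z(p)$ consist of these vectors. At most $\exp(8\cdot4^j)$ of them have length $2^j\varepsilon$, and $\sum_j\exp(-2\cdot4^j)<1/4$. This proves (i).

For (ii), let $\delta_j$ be the distance from $Tx$ to $\Omega_j$. Then $\delta_J=0$, and (2.3) gives $\delta_0>Q-28R\ge4J(J+1)R$. Choose $j<J$ with $\delta_j-\delta_{j+1}\ge\delta_0/J$. Let $v$ be the projection of $Tx$ on $\Omega_{j+1}$, and choose a net point $q$ with $\|q-v\|\le4R$.

Put $t=\|v-q'\|$. Then $t\ge\delta_0/J>4(J+1)R$, and $\|Tx-q'\|\le\delta_0+t\le(J+1)t$. Also $\langle Tx-v,v-q'\rangle\ge0$, because $q'\in\Omega_{j+1}$. Hence
$$\langle Tx-q',q-q'\rangle\ge t^2-4R(J+1)t>0,$$
and $x\in A_{j,q}$. ∎

**Lemma 2.3** *There is a $D$-net $S\subset\Theta$ with at most $e^{1000k}$ points and the following property. If $s\in S$, $x\in\Theta(s,2D)$ and $\|Tx-Ts\|>2Q$, then there are $s'\in S$ and $h\ge\varepsilon$ with*
$$|s'-s|\le h,\qquad|x-s'|^2\le|x-s|^2-h^2/8.\tag{2.4}$$

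**Proof** The corrections are projected steps, as in the relaxation method of Motzkin & Schoenberg (1954). To keep $S$ small, we give each point a companion with a short description, and let the point drift towards it. The companion is adjusted until no test separates the two, a device used by Trevisan, Tulsiani & Vadhan (2009).

Let $\mathcal N$ be the given $D$-net and $\Pi$ the projection on $\Theta$. A *word* consists of a point $p_0\in\mathcal N$ and a finite, possibly empty, sequence $\zeta_1,\dots,\zeta_r$, each term marked (a) or (b), such that
$$\zeta_i\in Z(p_{i-1}),\qquad p_i=\Pi(p_{i-1}+\zeta_i/2).$$
Call it *short* if $\sum|\zeta_i|^2\le49D^2$. By Lemma 2.2(i), the sum of $\exp(-10\sum|\zeta_i|^2/\varepsilon^2)$ over all words is at most $2e^k$. There are thus at most $2e^{491k}\le e^{500k}$ short words. Let $V$ be the set of their end points $p_r$.

For a pair $(s,p)$ of points of $\Theta$ and for $\zeta\in Z(p)$, put $p'=\Pi(p+\zeta/2)$ and define two moves.

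(a) If $(\zeta,s-p)\ge|\zeta|^2/2$, the pair may be replaced by $(s,p')$.

(b) The pair may always be replaced by $(s',p')$. Here $s'$ is obtained by moving $s^*=\Pi(s+\zeta/2)$ towards $p'$ through the distance $\min\{|s^*-p'|,\ |\zeta|^2/(40D)\}$. This move is *closing* if $s'=p'$.

A *run* starts at a pair $(s_0,p_0)\in V\times\mathcal N$ with $|s_0-p_0|\le D$ and makes finitely many moves, possibly none. Only its last move may be closing. Let $S$ be the set of first components of the final pairs of all runs. Then $\mathcal N\subset V\subset S\subset\Theta$.

Move (a) decreases $|s-p|^2$ by at least $|\zeta|^2/4$. In move (b), $|s^*-p'|\le|s-p|$, because $\Pi$ is nonexpansive. So $|s-p|\le D$ throughout a run, and each move that is not closing decreases $|s-p|$ by at least $|\zeta|^2/(40D)$. The word of a run therefore has $\sum|\zeta_i|^2\le40D^2+9D^2$ and is short. A run is determined by $s_0$ and its word, so $S$ has at most $e^{1000k}$ points.

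After a closing move the first component belongs to $V$, and so can start a new run. Consequently every $s\in S$ occurs in the final pair $(s,p)$ of a run without a closing move.

Extend that run by moves (a) for as long as possible; only finitely many are possible. We reach a pair $(s,p)$ with $(\zeta,s-p)<|\zeta|^2/2$ for all $\zeta\in Z(p)$. Lemma 2.2(ii) gives $\|Ts-Tp\|\le Q$.

For $x$ as in the statement, it follows that $\|Tx-Tp\|>Q$ and $|x-p|\le3D$. So some $\zeta\in Z(p)$ has $(\zeta,x-p)\ge|\zeta|^2$, and hence $(\zeta,x-s)\ge|\zeta|^2/2$. Make move (b) with this $\zeta$, and put $h=|\zeta|$. Then $s'\in S$ and
$$|x-s^*|^2\le|x-s|^2-h^2/4.$$
Since $|x-s^*|\le2D$ and $|x-s'|\le3D$,
$$|x-s'|^2-|x-s^*|^2\le5D\cdot\frac{h^2}{40D}=\frac{h^2}{8}.$$
Finally, $|s'-s|\le h/2+h^2/(40D)\le h$. ∎

**Proof of Theorem 2.2:** Take $S$ from Lemma 2.3. Outside an event of probability at most $\exp(2000k-n/(800m))$,
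$$n^{-1/2}W(s-s')\le\varepsilon|s-s'|/20\qquad\text{for all }s,s'\in S.$$
Assume that these inequalities hold, and let $s\in S$.

If $t=|s-\theta|>2D$, take $s'\in S$ with $|s'-\theta|\le D$. By (2.1),
$$n^{-1}\{l_n(s')-l_n(s)\}\ge(t+D)\{(t-D)/2-\varepsilon/20\}>0.$$
If $|s-\theta|\le2D$ and $\|Ts-T\theta\|>2Q$, take $s'$ from (2.4). Then
$$n^{-1}\{l_n(s')-l_n(s)\}\ge h^2/16-\varepsilon h/20>0.$$
In neither case is $s$ a maximizer. Thus $\|T\hat\theta-T\theta\|\le2Q$. ∎

**Proof of Corollary 2.1:** (i) If $w=\infty$, use Theorem 2.1 and the monotonicity of $R$. Otherwise Sudakov's inequality permits $k=1+Cw\sqrt m$ in Theorem 2.2. Take $m=bn^{2/3}$, with $b\le1$ small and depending on $w$. The exceptional probability is then at most $\exp(-n^{1/3})$. Bounding the error on that event by (2.3), we get $R_s(n)\le C(\log n)^2R(bn^{2/3})$.

It remains to note that $R(bm)\le b^{-1/2}R(m)$ for every $m$. Indeed, fix $\theta_0\in\Theta$. If $Y$ has sample size $bm$, then $\theta_0+\sqrt b(Y-\theta_0)$ has sample size $m$ and signal $\theta_0+\sqrt b(\theta-\theta_0)\in\Theta$.

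(ii) Let $S$ be the convex hull of a finite $n^{-1/4}$-net of $\Theta$. Comparing $\hat\theta$ in (2.1) with a net point near $\theta$ gives $E|\hat\theta-\theta|^2\le(1+2w)n^{-1/2}$. Now apply (2.3) with $m=\sqrt n$. ∎

## III. Lower bounds for a signal in white noise

In both examples $\|\cdot\|$ is a weaker Hilbert norm on $H_0$, the space $H$ is the completion, and $T$ is the inclusion. The likelihood is continuous on all of $\Theta$, so every nonempty closed subset is a sieve. A maximizer over any other subset is also a maximizer over its closure.

For $j\ge1$ put $d_j=2^j$ and $a_j=j^{-4}2^{-j}/5$. Let $\mathcal Z_j$ be a maximal subset of $\{-1,1\}^{d_j}$ whose members differ pairwise in more than $d_j/64$ places. A parameter consists of blocks $(\alpha_j,\beta_j,\gamma_j)\in\mathbb R^2\times\mathbb R^{d_j}$. Define
$$\Theta=\Big\{\theta:\ \alpha_j,\beta_j\ge0,\ \ \sum_j(\alpha_j+\beta_j)\le1,\ \ \gamma_j\in\beta_j\operatorname{conv}\mathcal Z_j\Big\},\tag{3.1}$$
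$$|\theta|^2=\sum_ja_j\Big(\alpha_j^2+\beta_j^2+\frac1{d_j}\sum_k\gamma_{jk}^2\Big),\qquad
\|\theta\|^2=\sum_j\frac{a_j}{j^2}\Big(\alpha_j^2+\beta_j^2+\frac1{d_j^2}\sum_k\gamma_{jk}^2\Big).\tag{3.2}$$
The set $\Theta$ is convex and compact.

**Theorem 3.1** *For (3.1) and (3.2), $R(n)\le\sqrt{5/n}$, whereas for all large $n$*
$$R_s(n)\ge c\,n^{-1/3}(\log n)^{-5/3}.$$

For the second example, let $\{e_i:i\ge3\}\cup\{f_j:j\ge1\}$ be an orthonormal basis of $H_0$. Let $\Theta$ be the closed convex hull of $0$ and the vectors
$$v_i=e_i/\log i,\qquad g_j=2^{-j}f_j.\tag{3.3}$$
Make the basis orthogonal in $H$, with $\|e_i\|=1/(\sqrt i\log i)$ and $\|f_j\|=1/j$.

**Theorem 3.2** *For (3.3), $w<\infty$ and $R(n)\le Cn^{-1/2}$, whereas for all large $n$*
$$R_c(n)\ge c\,n^{-1/4}(\log n)^{-7/2}.$$

**Comparison of results:** These theorems show that both exponents in Corollary 2.1 are best possible. In the second example the corollary also gives $R_s(n)\le Cn^{-1/3}(\log n)^2$. Requiring a convex sieve, as Kallianpur & Selukar do, can therefore cost a further power of $n$.

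The examples of Birgé & Massart (1993) and Chatterjee (2014) concern the maximizer over one given set. Theorem 3.1 covers all subsets of $\Theta$. It shows that the plug-in property studied by Shen (1997) and Bickel & Ritov (2003) cannot always be secured by the choice of a sieve.

Steps 1 and 2 of the proof of Theorem 2.1 do not use $w=\infty$. They show that penalized likelihood on finite subsets of $\Theta$ always comes arbitrarily close to $R(n)$. Penalization can thus beat every sieve by a power of $n$.

**Proofs:** We begin with notation for Theorem 3.1, which will also serve in Section IV. For large $n$ let $j$ be the largest integer with $d_j^2\le na_j$. Write $d=d_j$, $a=a_j$, $\mathcal Z=\mathcal Z_j$ and $\lambda=\sqrt{d/(na)}$. Since $n/128<5j^48^j\le n$,
$$\lambda\le d^{-1/2}\to0,\qquad\frac{\lambda\sqrt a}{j}=\frac1j\sqrt{\frac dn}\ge c\,n^{-1/3}(\log n)^{-5/3}.\tag{3.4}$$

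For $z\in\mathcal Z$ and $0\le u\le1$, let $x_{z,u}$ have $j$-th block $(1-u,u,uz)$ and all other blocks zero. These segments share the end point $o=x_{z,0}$. For $s\in\Theta$ with $j$-th block $(\alpha,\beta,\gamma)$ put
$$e=\frac{j\,\|s-x_{z,u}\|}{\sqrt a},\qquad r=\beta-\frac1d\sum_kz_k\gamma_k,\qquad\rho=\rho_{z,u}(s)=e+r .$$
Thus $e$ is the rescaled loss, and $r\in[0,2\beta]$ measures the departure from the edge $z$. Let $\Delta_i$ be the largest absolute coordinate in block $i$ of $s-x_{z,u}$.

**Lemma 3.1**

*i) $\Delta_j\le64\rho$, $\ |s-x_{z,u}|^2\le Ca\rho^2$, and $\sum_i\sqrt{a_id_i}\,\Delta_i\le C\sqrt{ad}\,\rho$.*

*ii) If $u=0$ then $\rho\le3e$. If $u=1$ then $\rho\le3e/\lambda$.*

**Proof** From (3.1) and (3.2),
$$|\alpha-1+u|\le e,\qquad|\beta-u|\le e,\qquad\sum_{i<j}a_i\Delta_i^2\le ae^2,\qquad\sum_{i>j}\Delta_i\le1-\alpha-\beta\le2e .$$
Write $\gamma=\sum p_{z'}z'$ with $p_{z'}\ge0$ and $\sum p_{z'}=\beta$. The separation of $\mathcal Z$ gives $r\ge\frac1{32}\sum_{z'\ne z}p_{z'}$. Hence $|\gamma_k-\beta z_k|\le64r$, and $\Delta_j\le64\rho$.

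The second bound follows from $|s-x_{z,u}|^2\le3\sum a_i\Delta_i^2$, since $a_i$ decreases. For the third, use the decrease of $a_id_i$ when $i\ge j$. When $i<j$, use the Cauchy–Schwarz inequality and $\sum_{i<j}d_i\le d$.

If $u=0$, then $r\le2\beta\le2e$. If $u=1$, then $r\le|\beta-1|+d^{-1}\sum|\gamma_k-z_k|\le e+\sqrt d\,e$, and $\sqrt d\le1/\lambda$. ∎

Let $q$ range over all coordinates, and define $\nu_q$ by $|\theta|^2=\sum\nu_q\theta_q^2$. Let $\xi_q$ be independent with mean zero and variance one. Denote by $\xi_1,\dots,\xi_d$ those attached to $\gamma_j$. Put
$$X=\sup_iX_i,\qquad X_i=(a_id_i)^{-1/2}\sum_{q\in\text{block }i}\sqrt{\nu_q}\,|\xi_q| .$$
Note that $d^{-1}\sum_k|\xi_k|\le X$.

**Lemma 3.2**

*i) $EX^2\le25$, and for all $s\in\Theta$*
$$\frac1{na}\sum_q\sqrt{n\nu_q}\,|\xi_q|\,|(s-x_{z,u})_q|\le C\lambda X\rho_{z,u}(s).$$

*ii) If $E\xi_k^4\le4$ for $k\le d$, and $h_z\in[h,4h]$ with $h>0$, then*
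$$E\max_z\frac{h_z}d\sum_kz_k\xi_k\ge h\Big(\frac14-\frac3{\sqrt d}\Big).$$

**Proof** (i) We have $EX_i\le3$ and $\operatorname{Var}X_i\le3/d_i$, so $(EX^2)^{1/2}\le3+\sqrt3$. The inequality follows from Lemma 3.1(i).

(ii) Let $M=\max_zd^{-1}\sum z_k\xi_k$. By the maximality of $\mathcal Z$, some $z$ differs from the signs of the $\xi_k$ in at most $d/64$ places. Therefore
$$M\ge\frac1d\sum|\xi_k|-\frac14\Big(\frac1d\sum\xi_k^2\Big)^{1/2}.$$
Hölder's inequality gives $E|\xi_k|\ge1/2$, so $EM\ge1/4$. Comparison with one fixed $z$ gives $EM^-\le d^{-1/2}$. The maximum in the statement is at least $hM-3hM^-$. ∎

Fix a sieve $S$ with estimator $\hat\theta$. With expectations taken under $x_{z,u}$, define
$$F_z(u)=\frac{E\{l_n(\hat\theta)-l_n(x_{z,u})\}}{na},\qquad\phi_z(u)=E\rho_{z,u}(\hat\theta).$$
The value $F(0)=F_z(0)$ does not depend on $z$. The next lemma is the main step, and it does not use the form of the likelihood.

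**Lemma 3.3** *Suppose that, for some $A\ge1$ and $\eta>0$, the following conditions hold for every $z$:*

*C1) $F_z\ge-A\phi_z^2$ on $[0,1]$.*

*C2) $F_z$ is Lipschitz, and $F_z'\le A\eta-\phi_z/A$ almost everywhere.*

*C3) $F(0)\le A\lambda\eta$ and $\phi_z(1)\le A\eta/\lambda$.*

*Suppose also:*

*C4) If $0<\delta\le t\le1/4$, and for each $z$ there are $s_z\in S$ and $u_z\in[t,2t]$ with $\rho_{z,u_z}(s_z)\le\delta$, then $F(0)\ge\lambda t/A-A\lambda\delta-At^2$.*

*Then $\eta\ge c\lambda$, where $c>0$ depends only on $A$.*

**Proof** Suppose that $\eta/\lambda$ is small in terms of $A$, and put $B=4A^5\eta^2$. Wherever $F_z<-B$, condition C1 gives $\phi_z\ge\sqrt{-F_z/A}>2A^2\eta$. By C2, almost everywhere on that set,
$$F_z'\le-\frac{\phi_z}{2A},\qquad\big(\sqrt{-F_z}\big)'\ge\frac1{4A^{3/2}} .$$
So once $F_z$ falls below $-B$, it stays there. If $F_z(u)<-B$ for some $u\le1/2$, then $\sqrt{-F_z(1)}\ge1/(8A^{3/2})$. By C1 this gives $\phi_z(1)\ge1/(8A^2)$, contrary to C3. Hence $F_z\ge-B$ on $[0,1/2]$.

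Put $t=\lambda/(4A^2)$ and $\delta=t/(4A^2)$. If $\phi_z>\delta$ throughout $[t,2t]$, integration of C2 gives
$$-B\le F_z(2t)\le A\lambda\eta+2At\eta-t\delta/A .$$
This is impossible for small $\eta/\lambda$. So $\phi_z(u_z)\le\delta$ for some $u_z\in[t,2t]$, and then some $s_z\in S$ has $\rho_{z,u_z}(s_z)\le\delta$. Now C4 gives $F(0)\ge\lambda^2/(8A^3)$, which contradicts C3. ∎

**Proof of Theorem 3.1:** Estimating each coordinate by its observed value gives mean squared error $3n^{-1}\sum_ii^{-2}<5/n$.

Write $W(\theta)=\sum\sqrt{\nu_q}\,\xi_q\theta_q$ with standard normal $\xi_q$. The series converges uniformly on $\Theta$, because $X<\infty$ and $\sum\sqrt{a_id_i}<\infty$. Let $\eta$ be $j/\sqrt a$ times the maximal risk of $\hat\theta$. Then $Ee^2\le\eta^2$ for $s=\hat\theta$ under every $x_{z,u}$. We verify C1–C4 with an absolute constant $A$.

*C1.* By (2.1) and Lemma 3.1(i), each fixed $s\in S$ gives $F_z(u)\ge-C\rho_{z,u}(s)^2$. Also $\inf_S\rho_{z,u}\le\phi_z(u)$.

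*C2.* Use the same $W$ for all $u$, and put $v=x_{z,1}-o$. Then
$$aF_z(u)=E\max_{s\in S}\big\{n^{-1/2}W(s-x_{z,u})-|s-x_{z,u}|^2/2\big\},$$
which is Lipschitz in $u$. Using the maximizer at $u$ as a competitor at $u-h$ gives
$$a\{F_z(u)-F_z(u-h)\}\le hE(\hat\theta-x_{z,u},v)+h^2|v|^2/2 .$$
For every $s\in\Theta$,
$$a^{-1}(s-x_{z,u},v)=-(\alpha-1+u)+2(\beta-u)-r\le4e-\rho .$$
Thus $F_z'\le4\eta-\phi_z$ almost everywhere.

*C3.* Lemmas 3.2(i) and 3.1(ii) give $F(0)\le C\lambda E(Xe)\le C\lambda\eta$. Lemma 3.1(ii) gives $\phi_z(1)\le3\eta/\lambda$.

*C4.* We have $F(0)\ge E\max_z\{l_n(s_z)-l_n(o)\}/(na)$. Since $|s_z-o|^2\le Cat^2$, the quadratic term in (2.1) costs at most $Ct^2$. By Lemma 3.2(i), replacing $s_z$ by $x_{z,u_z}$ in the random term costs at most $C\lambda\delta$. What remains is
$$\lambda u_z\Big\{\frac{\xi_\beta-\xi_\alpha}{\sqrt d}+\frac1d\sum_kz_k\xi_k\Big\},$$
where $\xi_\alpha,\xi_\beta$ belong to the first two coordinates of block $j$. By Lemma 3.2(ii), its expected maximum is at least $\lambda t(1/4-Cd^{-1/2})$. This exceeds $\lambda t/8$ for large $n$.

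Lemma 3.3 gives $\eta\ge c\lambda$, and (3.4) completes the proof. ∎

**Proof of Theorem 3.2:** The bound on $R(n)$ holds because $\sum\|e_i\|^2+\sum\|f_j\|^2<\infty$. Each point of $\Theta$ is a unique combination of the vectors (3.3), with nonnegative weights of sum at most one. In this proof let $X$ be the supremum of $|W|$ over those vectors. Gaussian tail bounds show that $W$ tends to zero along them a.s., and that $EX^2\le K^2$ for some $K\ge1$. So $W$ is continuous on $\Theta$, $|W|\le X$ there, and $w<\infty$.

Put $L=\log n$, $N=\lceil12\sqrt n\,L\rceil$ and $\delta=1/(40KL)$. Choose $g=g_j$ with $1/(4N)<|g|^2\le1/N$. For large $n$, both $\|g\|$ and $\|v_i\|$, $N<i\le3N$, are at least $1/(2\sqrt NL^2)$. Suppose that a convex sieve $S$ has maximal risk at most $\delta/(2\sqrt NL^2)$. It suffices to derive a contradiction.

Taking $v_i$ as the true parameter, we see that $S$ contains a point
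$$s_i=(1-\delta)v_i+\delta r_i,\qquad r_i\in\Theta,\qquad N<i\le3N .$$
Let $\bar r$ be the average of the $r_i$. Now take $x=(1-\delta)g+\delta\bar r$ as the true parameter.

Split the indices into $N$ pairs, and from each pair select the index with the larger $W(v_i)$. Let $s$ be the average of the selected $s_i$. By convexity $s\in S$. The selections are independent and fair, and the expected maximum in each pair is at least $1/(2L)$. Hence
$$E|s-x|^2\le\frac3N,\qquad EW(s)\ge\frac{1-\delta}{2L}-\delta K .$$
The weight $\hat p$ of $g$ in $\hat\theta$ satisfies $1-\hat p\le\delta+\|\hat\theta-x\|/\|g\|$. Since $W(\hat\theta)\le W(g)+2(1-\hat p)X$, we get $EW(\hat\theta)\le4K\delta$.

On the other hand, (2.1) gives $W(\hat\theta)\ge W(s)-\sqrt n|s-x|^2/2$. Taking expectations,
$$\frac1{8L}=5K\delta\ge\frac{1-\delta}{2L}-\frac{3\sqrt n}{2N}\ge\frac1{4L},$$
a contradiction. ∎

## IV. Intensity estimation for a Poisson process

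Suppose that $n$ independent Poisson processes on $[0,1]$ with common intensity $f$ are observed. The loss is the usual $L^2$ norm, as in the second example of Kallianpur & Selukar.

**Theorem 4.1** *There is a convex set $\mathcal F$ of intensities with $0<f\le3$, compact in $L^2[0,1]$, with the following properties.*

*i) A histogram estimator $\tilde f$ satisfies $\sup_{\mathcal F}E\|\tilde f-f\|_2^2\le15/n$.*

*ii) For all large $n$, every nonrandom $S\subset\mathcal F$ and every measurable maximizer $\hat f$ of the likelihood over $S$,*
$$\sup_{f\in\mathcal F}\big(E\|\hat f-f\|_2^2\big)^{1/2}\ge c\,n^{-1/3}(\log n)^{-5/3}.$$

**Comparison of results:** Kallianpur & Selukar obtain rates at each smooth intensity that is bounded away from zero. The intensities in $\mathcal F$ are not bounded away from zero. On a class bounded uniformly above and away from zero, the $L^2$ and Hellinger distances are equivalent, and the classical entropy theory applies. Theorem 4.1 shows that an upper bound alone does not ensure the existence of a rate optimal sieve.

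**Proof of Theorem 4.1:** Attach disjoint intervals, called cells, to the coordinates $q$ of (3.1). Each cell has a length $\ell_q$, a level $b_q$ and a linear function $t_q$.

- The cells of $\alpha_i$ and $\beta_i$ have $\ell_q=1/(5i^2)$ and $b_q=i^{-2}$, with $t_q(\theta)=\theta_q/\sqrt{d_i}$.
- The cell of $\gamma_{ik}$ has $\ell_q=1/(5i^2d_i)$ and $b_q=1/(i^2d_i)$, with $t_q(\theta)=\theta_q$.

The total length is less than one. Let $f_\theta=b_q(2+t_q(\theta))$ on cell $q$ and $f_\theta=1$ elsewhere, and put $\mathcal F=\{f_\theta:\theta\in\Theta\}$. Then $|t_q|\le1$, and $\|f_\theta-f_{\theta'}\|_2=\|\theta-\theta'\|$ in the notation of (3.2).

Estimate $f$ on each cell by the count divided by $n\ell_q$, and by one elsewhere. The mean squared error is at most $3n^{-1}\sum b_q<15/n$. This proves (i).

For (ii), identify $\mathcal F$ with $\Theta$. Under a parameter $x$, the cell counts $N_q$ are independent Poisson variables with means $m_q=\mu_q(2+t_q(x))$, where $\mu_q=n\ell_qb_q$. Note that $\mu_qt_q(\theta)^2=n\nu_q\theta_q^2$. Up to a term free of $s$,
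$$l_n(s)=\sum_q\{N_q\log(2+t_q(s))-\mu_qt_q(s)\}.$$
Put
$$\xi_q=\frac{N_q-m_q}{\sqrt{m_q}},\qquad g_q(s)=\log\frac{2+t_q(s)}{2+t_q(x)} .$$
The Kullback–Leibler divergence between Poisson laws with means $m$ and $m'$ is at most $(m-m')^2/m'$. Hence
$$l_n(s)-l_n(x)=\sum_q\sqrt{m_q}\,\xi_qg_q(s)-K(s),\qquad0\le K(s)\le n|s-x|^2,\tag{4.1}$$
with $K(s)$ nonrandom. Also
$$\sqrt{m_q}\,|g_q(s)-g_q(s')|\le\sqrt{3n\nu_q}\,|s_q-s_q'|.\tag{4.2}$$

Keep the notation of Lemmas 3.1–3.3. In block $j$ we have $\mu_q=nad$ for the two large cells and $\mu_q=na/d=\lambda^{-2}$ for the $d$ small ones. In that block, therefore, $m_q\ge1$ and $E\xi_q^4=3+1/m_q\le4$. Let $\eta$ be the larger of $\lambda^2$ and $j/\sqrt a$ times the maximal risk.

*C1 and C3* follow from (4.1) and (4.2), exactly as in Section III.

*C4.* Take $x=o$. As before, $K(s_z)/(na)\le Ct^2$, and replacing $s_z$ by $x_{z,u_z}$ in the random sum costs at most $C\lambda\delta$. By (4.2), the two large cells then cost at most $C\lambda td^{-1/2}$ in expectation. On the small cells,
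$$g_k(x_{z,u_z})=\log(1+u_zz_k/2)=h_zz_k+h_z',\qquad t/2\le h_z\le2t,\quad|h_z'|\le2t .$$
After division by $na$, their contribution is $\sqrt2\,\lambda d^{-1}\sum_k(h_zz_k+h_z')\xi_k$. By Lemma 3.2(ii), its expected maximum is at least $\lambda t(1/8-Cd^{-1/2})$. This gives C4 for large $n$.

*C2.* Let $M(N)=\sup_Sl_n$, and let $N+1_q$ denote the counts with one point added to cell $q$. For functions $\Psi$ of at most linear growth, the Poisson probabilities give
$$\frac{\partial E\Psi(N)}{\partial m_q}=E\{\Psi(N+1_q)-\Psi(N)\},\qquad E\Psi(N+1_q)=\frac{E\{N_q\Psi(N)\}}{m_q}.\tag{4.3}$$
Along $x=x_{z,u}$ only the means in block $j$ vary. Write $\dot m_q$ for their derivatives in $u$. Then $F_z$ is continuously differentiable, and
$$naF_z'(u)=\sum_q\dot m_q\,E\{M(N+1_q)-M(N)-\log(2+t_q(x))\}.$$
The expression in braces lies between $g_q(\hat\theta(N))$ and $g_q(\hat\theta(N+1_q))$. The second identity in (4.3) therefore gives
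$$naF_z'(u)\le\sum_q\dot m_qEg_q(\hat\theta)+\sum_q|\dot m_q|\,m_q^{-1/2}E|\xi_qg_q(\hat\theta)|.\tag{4.4}$$

On each large cell $|\dot m_qg_q|\le na\,e$. Together these cells contribute at most $4na\eta$ to (4.4).

On the small cells $\dot m_k=naz_k/d$, $m_k^{-1/2}\le\lambda$ and $|g_k|\le\Delta_j$. The derivative of $\log(2+t)$ lies in $[1/3,1]$ for $|t|\le1$, and $z_k\gamma_k\le\beta$. Hence
$$z_kg_k\le|\beta-u|-(\beta-z_k\gamma_k)/3 .$$
Substituting in (4.4),
$$F_z'(u)\le4\eta+E(e-r/3)+\lambda E(X\Delta_j).$$
Since $\Delta_j\le\min(2,64\rho)$, we have $\lambda X\Delta_j\le\rho/6+192\lambda^2X^2$. As $\eta\ge\lambda^2$, it follows that $F_z'\le C\eta-\phi_z/6$.

Lemma 3.3 now gives $\eta\ge c\lambda$. Since $\lambda\to0$, for large $n$ the maximal risk is at least $c\lambda\sqrt a/j$. By (3.4), this proves (ii). ∎

## Bibliography

Bickel, P.J. and Ritov, Y., (2003), *Nonparametric estimators which can be "plugged-in"*, Ann. Stat. 31, 1033–1053.

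Birgé, L., (1983), *Approximation dans les espaces métriques et théorie de l'estimation*, Z. Wahrsch. Verw. Gebiete 65, 181–237.

Birgé, L. and Massart, P., (1993), *Rates of convergence for minimum contrast estimators*, Probab. Theory Related Fields 97, 113–150.

Birgé, L. and Massart, P., (1998), *Minimum contrast estimators on sieves: exponential bounds and rates of convergence*, Bernoulli 4, 329–375.

Boucheron, S., Lugosi, G. and Massart, P., (2013), *Concentration inequalities*, Oxford University Press.

Chatterjee, S., (2014), *A new perspective on least squares under convex constraint*, Ann. Stat. 42, 2340–2381.

Donoho, D.L. and Liu, R.C., (1991), *Geometrizing rates of convergence, II*, Ann. Stat. 19, 633–667.

Geman, S. and Hwang, C.R., (1982), *Nonparametric maximum likelihood estimation by the method of sieves*, Ann. Stat. 10, 401–414.

Grenander, U., (1981), *Abstract inference*, Wiley, New York.

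Gribonval, R., (2011), *Should penalized least squares regression be interpreted as maximum a posteriori estimation?*, IEEE Trans. Signal Process. 59, 2405–2410.

Kallianpur, G. and Selukar, R.S., (1989), *Estimation of Hilbert space valued parameters by the method of sieves*, Technical Report 278, Center for Stochastic Processes, University of North Carolina.

Klemelä, J. and Mammen, E., (2010), *Empirical risk minimization in inverse problems*, Ann. Stat. 38, 482–511.

Le Cam, L., (1973), *Convergence of estimates under dimensionality restrictions*, Ann. Stat. 1, 38–53.

Ledoux, M. and Talagrand, M., (1991), *Probability in Banach spaces*, Springer, Berlin.

Motzkin, T.S. and Schoenberg, I.J., (1954), *The relaxation method for linear inequalities*, Canad. J. Math. 6, 393–404.

Neykov, M., (2023), *On the minimax rate of the Gaussian sequence model under bounded convex constraints*, IEEE Trans. Inform. Theory 69; arXiv:2201.07329.

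Shen, X., (1997), *On methods of sieves and penalization*, Ann. Stat. 25, 2555–2591.

Trevisan, L., Tulsiani, M. and Vadhan, S., (2009), *Regularity, boosting, and efficiently simulating every high-entropy distribution*, Proc. 24th IEEE Conference on Computational Complexity, 126–136.

Wong, W.H. and Shen, X., (1995), *Probability inequalities for likelihood ratios and convergence rates of sieve MLEs*, Ann. Stat. 23, 339–362.
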